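# How Global Is *Perception Coherence*? Sharp Bounds between Anchored and Pooled Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Perception coherence measures whether a student ranks inputs as its teacher does, one reference point at a time. We ask what it implies about comparisons between unrelated pairs of inputs. A perfectly coherent student can get almost half of these comparisons wrong, even with cosine features, but never more than half. More precisely, the pooled Kendall correlation of the two models is at least twice the mean squared asymmetry of the teacher's cumulative function. This bound is sharp at every level of asymmetry, and it degrades linearly when coherence is imperfect. It comes from a new inequality for two-way arrays, whose constants are all optimal and whose proof uses the friendship paradox. Conversely, pooled correlation tending to one guarantees a coherence level of $5/6$, and no more.

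## 1 Introduction

**Ranking from a reference point.** Nguyen et al. (2026) transfer a representation by teaching the student to reproduce the teacher's dissimilarity rankings. Each ranking is *anchored*: it compares $d(x,y)$ with $d(x,y')$ for a single reference point $x$. Their global coherence level averages the agreement over $x$, and all their guarantees concern pairs with a common reference point.

**Comparing unrelated pairs.** Many uses of a representation compare $d(x,y)$ with $d(x',y')$. Verification and deduplication apply one threshold to all pairs, and representational similarity analysis ranks all pairs together. We call such comparisons *pooled*. The coherence level never examines them, but it constrains them, because a symmetric dissimilarity $d(x,y)$ appears in the rankings of both $x$ and $y$.

**The question and an overview of the answer.** *How many pooled comparisons can a coherent student get wrong?* Two extremes are conceivable. Symmetry might tie the rankings into an essentially unique global order. Or there might be a Simpson paradox, in which the models agree at every reference point and mostly disagree overall. Neither is the general answer: the worst case is exactly chance level.

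Write $\tau$ for the pooled Kendall correlation and $\mathrm{DC}$ for one minus the global coherence level. Our contributions are the following.

- We prove $\tau\ge-8\,\mathrm{DC}$ for all symmetric dissimilarities without ties and all input distributions. The value $0$ at perfect coherence and the linear rate are both optimal.
- At perfect coherence we prove $\tau\ge2\mathrm H$, where $\mathrm H$ measures the teacher's asymmetry. We determine the closure of the set of possible pairs $(\mathrm H,\tau)$.
- We construct perfectly coherent cosine features in $\mathbb R^m$ with $\tau\le6/(m-2)$.
- We prove a converse with the sharp constant $5/6$. We also show that Pearson's correlation does admit a Simpson paradox, with sharp constant $-1/3$.

## 2 Related Work

**Triplet and quadruplet agreement.** The closest work is by Soares et al. (2026). Their indices TSI and QSI are the fractions of anchored and of pooled comparisons on which two representations agree, and they give a four-point example with $\mathrm{TSI}=1$ and $\mathrm{QSI}<1$. Shi et al. (2026) place anchored rankings strictly below the pooled order in a lattice of alignment criteria. These results show that a gap exists. We determine its size for large samples, which to our knowledge has not been done.

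**Ordinal embedding.** For dense samples of a Euclidean domain, embedded in the same dimension, comparisons determine the configuration up to similarity (Kleindessner & von Luxburg, 2014; Arias-Castro, 2017). The gap then vanishes. We assume no geometry and no relation between the two feature spaces.

**Rankings and orders.** Anchored rankings generate a partial order on the edges of a complete graph. Our question concerns the distance between two of its linear extensions, a quantity studied for general posets by Felsner & Reuter (1999). We use the footrule inequality of Diaconis & Graham (1977) and the averaging argument behind the friendship paradox (Feld, 1991). Our extremal example is modelled on the odd–even transposition sorting network (Knuth, 1998), swept in two different directions.

## 3 Our framework

### 3.1 Pooled rankings and other notions

Let $d_1$ (teacher) and $d_2$ (student) be measurable symmetric functions on $\mathcal X\times\mathcal X$. Let $X,X',Y,Y'$ be independent inputs with law $\mathcal D$. Following Nguyen et al. (2026), put
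$$F_i(x,y)=\mathbb P\big(d_i(x,Y)\le d_i(x,y)\big),\qquad \mathrm{DC}=\mathbb E\,|F_1(X,Y)-F_2(X,Y)|.$$
The global coherence level is $1-\mathrm{DC}$. Adding a constant to $d_i$ changes nothing, so we allow negative values.

**Assumption 3.1 (No ties).** $\mathbb P(d_i(X,Y)=d_i(X,Y'))=0$ for $i=1,2$.

We assume this everywhere except in Theorem 4.1 and Corollary 4.1. It makes $F_i(x,Y)$ uniform for almost every $x$. It also makes $d_i(X,Y)$ atomless, since an atom of mass $p$ would give ties with probability at least $p^2$.

**Definition 3.1 (Discordance).** Two pairs of inputs are *discordant* if $d_1$ and $d_2$ order them in strictly opposite ways. Set
$$\varepsilon=\mathbb P\big((X,Y),(X,Y')\text{ discordant}\big),\qquad \kappa=\mathbb P\big((X,Y),(X',Y')\text{ discordant}\big).$$
The *pooled Kendall correlation* is $\tau=1-2\kappa$. Independent models have $\tau=0$.

**Definition 3.2 (Asymmetry coefficient).** $\mathrm H=\mathbb E\big[(F_1(X,Y)-F_1(Y,X))^2\big]$.

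The coefficient is large when $y$ is often a near neighbour of $x$ while $x$ is far down the list of $y$. This is what happens around hubs (Radovanović et al., 2010).

**Proposition 3.1 (Diaconis–Graham).** $\mathrm{DC}\le\varepsilon\le2\,\mathrm{DC}$.

*Proof.* Fix $x$. Let $(S,T)=(F_1(x,Y),F_2(x,Y))$, and let $(S',T')$ be an independent copy. Conditionally on $(S,T)$,
$$S-T=\mathbb P(S'<S,\ T'>T)-\mathbb P(S'>S,\ T'<T),$$
which gives the first inequality. If $S<S'$ and $T'<T$, then $S<S'\le T$ or $T'<T<S'$. These events have probabilities $\mathbb E(T-S)_+$ and $\mathbb E(S'-T')_+$, which sum to $\mathbb E|S-T|$. Double this and average over $x$. ∎

### 3.2 A family of perfectly coherent pairs

Fix $\mu\in[0,1]$. An input is $(t,s)$, with a position $t$ uniform on $(0,1)$ and an independent sign $s=\pm1$ of mean $\mu$. For two inputs with $t<t'$, define symmetric functions
$$u=-s'(1-t'),\qquad v=st.$$
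Thus $u$ reads only the right input and $v$ reads only the left one. For $0<\eta\le1$, set
$$d_1=u+\eta v,\qquad d_2=v+\eta u.\tag{1}$$

**Proposition 3.2.** The pair (1) has no ties, $\mathrm{DC}=0$ and $\mathrm H=\mu^2/6$. Moreover, $\tau\to\mu^2/3$ as $\eta\to0$.

*Proof.* Take three inputs with $t_1<t_2<t_3$. If $s_2=+1$, then $u_{12}<u_{13}=u_{23}$ and $v_{12}=v_{13}<v_{23}$. So both models order the triangle strictly as $12<13<23$. If $s_2=-1$, both reverse this order. Hence there are no ties and $\mathrm{DC}=0$.

Suppose $t_x<t_y$. A third input contributes to $F_1(x,y)-F_1(y,x)$ only if $xy$ is the middle edge of the triangle. This happens exactly when its position lies between $t_x$ and $t_y$, and it then contributes its sign. The difference is therefore $\mu(t_y-t_x)$, whose mean square is $\mu^2/6$.

Now take four inputs with $t_1<\dots<t_4$. The three pairings are equally likely, and they compare as follows.

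| Comparison | Sign of $u$-difference | Sign of $v$-difference | Product |
|---|---|---|---|
| $12$ minus $34$ | $-s_2$ | $-s_3$ | $s_2s_3$ |
| $13$ minus $24$ | $-s_3$ | $-s_2$ | $s_2s_3$ |
| $14$ minus $23$ | $s_3$ | $-s_2$ | $-s_2s_3$ |

The mean product is $\mu^2/3$. Dominated convergence finishes the proof. ∎

With $\mu=0$, the two models agree at every reference point, yet their pooled orders become uncorrelated. The next section shows that nothing worse is possible.

## 4 Theoretical aspects

We first prove an inequality for two-way arrays and apply it to perception coherence. We then treat the converse and other correlation coefficients.

### 4.1 Agreement along rows and columns

Here $X,X'$ have one law and $Y,Y'$ may have another, as with queries and a database. All four are independent. Let $u(x,y)$ and $v(x,y)$ be any measurable real arrays, possibly with ties. Let $\varepsilon_{\rm row}$, $\varepsilon_{\rm col}$ and $\kappa$ be the probabilities that the cell $(X,Y)$ is discordant, for $u$ and $v$, with $(X,Y')$, $(X',Y)$ and $(X',Y')$ respectively.

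**Theorem 4.1 (Two-way inequality).**
$$\kappa\le\tfrac12+\varepsilon_{\rm row}+\varepsilon_{\rm col}.$$
Neither the constant $\frac12$ nor either coefficient can be lowered.

The proof is in Appendix A. It examines the two diagonals of a random $2\times2$ subarray. Fix the two columns, and call two rows *friends* if both diagonals are discordant in a specified way. When rows and columns agree, two friends of the same row must have both diagonals concordant. In any graph, pairs with a common friend are at least as numerous as pairs of friends. So the concordant subarrays pay for the discordant ones.

**Corollary 4.1 (Finite samples).** Take $N\ge4$ inputs whose pairwise dissimilarities are distinct in each of two symmetric models. Let TSI and QSI be the fractions of agreeing anchored and pooled comparisons on distinct inputs. Then
$$\mathrm{QSI}\ge\tfrac12-2(1-\mathrm{TSI})-6/N.$$

*Proof.* Use the uniform law, with a common diagonal value below all other entries. Then $\varepsilon_{\rm row}=\varepsilon_{\rm col}\le1-\mathrm{TSI}$. Four draws are distinct with probability at least $1-6/N$, so $\kappa\ge1-\mathrm{QSI}-6/N$. ∎

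### 4.2 From perception coherence to pooled rankings

**Theorem 4.2 (Pooled order preservation).** Every teacher and student satisfy
$$\tau\ge-8\,\mathrm{DC}\qquad\text{and}\qquad\tau\ge2\mathrm H-40\,\mathrm{DC}.$$

**Theorem 4.3 (Exact region at perfect coherence).** Over all input distributions and all pairs with $\mathrm{DC}=0$, the closure of the set of values $(\mathrm H,\tau)$ is
$$\{(h,r):\ 0\le h\le\tfrac16,\ \ 2h\le r\le1\}.$$

Both proofs are in Appendix B.

**Discussion.** Under perfect coherence, a chain $d(w,x)<d(x,y)<d(y,z)$ forces the two models to agree on $wx$ versus $yz$. Counting such chains gives only $\tau\ge2\mathrm H-\frac13$. Theorem 4.2 removes the $\frac13$ entirely. The remaining term depends on the teacher alone, so the guarantee can be estimated before any student is trained. The asymmetry of $F_1$, often treated as a defect of neighbour rankings, improves the worst case.

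### 4.3 From pooled rankings to perception coherence

Anchored comparisons form a null set among all comparisons of pairs. Even so, pooled agreement controls part of the coherence level.

**Theorem 4.4 (Converse).** Every teacher and student satisfy
$$1-\mathrm{DC}\ge\tfrac56-(3\kappa/2)^{1/3}.$$
There are pairs with $\kappa\to0$ and $1-\mathrm{DC}\to\frac56$.

The proof is in Appendix C. Since independent models have coherence level $\frac23$, nearly perfect pooled agreement secures exactly half of the way from chance to perfect coherence.

### 4.4 Other correlation coefficients

**Proposition 4.1.** Suppose $\mathrm{DC}=0$.

1. If $d_1$ and $d_2$ are square integrable, their pooled Pearson correlation is at least $-\frac13$. This constant is optimal.
2. Their pooled Spearman correlation is at least $-\frac15$, and it can be arbitrarily close to $0$.

The proof is in Appendix D. Part 1 shows that the nonnegativity in Theorem 4.2 is not a general property of pooled correlations.

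## 5 Examples

### 5.1 Cosine features

Nguyen et al. (2026) use the cosine dissimilarity for their networks. The worst case already occurs in this class.

**Proposition 5.1.** For every $m\ge6$, there are an input distribution and unit-norm features $f_1,f_2$ in $\mathbb R^m$ whose cosine dissimilarities have no ties, $\mathrm{DC}=0$ and $\tau\le6/(m-2)$.

*Proof.* Draw $n=m-2$ inputs from Section 3.2 with $\mu=0$. In expectation, half of the comparisons between disjoint pairs are discordant for $(u,v)$. Fix a sample with distinct positions where at least half are. Take $\eta$ so small that these comparisons remain discordant for (1).

Let $D_i$ be the matrix of values of $d_i$, with zero diagonal. We use the standard device of perturbing an orthonormal system. For small $\delta>0$, the matrix $G_i=I-\delta D_i$ is the Gram matrix of distinct unit vectors $w^i_1,\dots,w^i_n\in\mathbb R^n$.

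Let an input be $(j,\theta)$, with $j$ uniform on $\{1,\dots,n\}$ and $\theta$ an independent uniform angle. Put
$$f_i(j,\theta)=\big(\sqrt{1-\gamma}\,w^i_j,\ \sqrt\gamma\cos\theta,\ \sqrt\gamma\sin\theta\big).$$
The cosine of two features is $(1-\gamma)G_i(j,j')+\gamma\cos(\theta-\theta')$. For small $\gamma$, all strict comparisons between entries of $G_i$ survive.

From any reference point, both models rank the groups $j'$ in the same order, and then rank by angle within each group. So there are no ties and $\mathrm{DC}=0$. Four inputs lie in distinct groups with probability at least $1-6/n$, so $\kappa\ge\frac12(1-6/n)$. ∎

### 5.2 The linear rate

**Proposition 5.2.** For every $0<\theta\le\frac14$, some pair has $\mathrm{DC}\le2\theta$ and $\tau\le-\theta$.

*Proof.* Start from (1) with $\mu=0$ and $\kappa\ge\frac12-\frac\theta8$. Its values lie in $[-2,2]$. Mark inputs independently, so that a random pair contains a marked input with probability $\theta$. On such pairs, redefine $d_1=t+t'-5$ and $d_2=t+t'+5$.

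Every anchored discordance involves a redefined pair, so $\mathrm{DC}\le\varepsilon\le2\theta$. Every redefined pair is discordant with every unchanged pair. Hence
$$\kappa\ge(1-\theta)^2\big(\tfrac12-\tfrac\theta8\big)+2\theta(1-\theta)\ge\tfrac12+\tfrac\theta2.\qquad∎$$

## 6 Scope and Practical Considerations

**Scope.** These are worst-case results, and we report no experiments. The examples do not show that trained networks behave this way. The lower bounds on $\tau$ are informative only near perfect coherence. At the level of about $0.79$ reported by Nguyen et al. (2026), they say nothing.

**Guidance.** Our results concern exact rankings, rather than the soft ranks used in training. They show that perfect coherence alone cannot certify better-than-chance pooled agreement. If an application uses one threshold for all pairs, $\tau$ should be measured separately.

## 7 Discussion and Conclusion

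Perfect perception coherence rules out a negative pooled Kendall correlation. At a given asymmetry $\mathrm H$, its exact guarantee is $\tau\ge2\mathrm H$. In the other direction, pooled agreement guarantees a coherence level of $5/6$.

Three points remain unsettled. The optimal Spearman constant lies in $[-\frac15,0]$, and we conjecture that it is $0$. The best coefficient in $\tau\ge-C\,\mathrm{DC}$ lies in $[\frac12,8]$. We also do not claim that the exponent $\frac13$ in Theorem 4.4 is optimal.

## A Proof of Theorem 4.1

View each cell as a point $z(x,y)=(u(x,y),v(x,y))$ of the plane. For points $a,b$, write:

- $a\le b$ for the coordinatewise order;
- $a\ll b$ if both coordinates increase strictly;
- $a\nwarrow b$ if $u(a)<u(b)$ and $v(a)>v(b)$;
- $a\parallel b$ if $a\nwarrow b$ or $b\nwarrow a$.

The relation $\nwarrow$ is transitive. Two cells are discordant exactly when their points satisfy $\parallel$, that is, when they are incomparable for $\le$.

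**Step 1: A random rectangle.** Put
$$p=z(X,Y),\quad q=z(X,Y'),\quad p'=z(X',Y),\quad q'=z(X',Y').$$
Let $I$ count the discordant *diagonals* among $pq'$ and $qp'$. Let $J$ count the discordant *sides* among $pq$, $p'q'$, $pp'$ and $qq'$. Then
$$\mathbb EI=2\kappa,\qquad\mathbb EJ=2\varepsilon_{\rm row}+2\varepsilon_{\rm col}.$$

Define the events

- $B_1$: $J=0$, and either ($p\nwarrow q'$ and $q\nwarrow p'$) or ($q'\nwarrow p$ and $p'\nwarrow q$);
- $Z_1$: either ($p\ll q'$ and $p'\ll q$) or ($q'\ll p$ and $q\ll p'$);
- $T_1$: $p\parallel p'$ and $q\parallel q'$.

Define $B_2,Z_2,T_2$ by exchanging $q$ and $p'$, which amounts to transposing the array. Put $W_k=Z_k\cup T_k$.

**Step 2: A pointwise inequality.** Identify events with their indicators. The events $Z_1$ and $Z_2$ are disjoint, and each forces $I=0$. Also $B_1\cup B_2=\{I=2,\ J=0\}$. Therefore
$$I-1+Z_1+Z_2\le\mathbf 1\{I=2\}\le B_1+B_2+\mathbf 1\{J\ge1\}.$$
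The events $T_1$ and $T_2$ use two sides each, with no side shared. So $T_1+T_2\le\lfloor J/2\rfloor$. Since $\mathbf 1\{J\ge1\}+\lfloor J/2\rfloor\le J$, we get $I-1\le J-\sum_k(W_k-B_k)$. Taking expectations,
$$2\kappa-1\le2\varepsilon_{\rm row}+2\varepsilon_{\rm col}-\sum_{k=1}^2\big(\mathbb P(W_k)-\mathbb P(B_k)\big).\tag{2}$$

**Step 3: Friends of a common row.** Fix two columns $y,y'$. Then $B_1$ and $W_1$ are symmetric relations on rows, and both are unchanged if $y$ and $y'$ are exchanged. We claim that *if $x_1$ and $x_2$ are both $B_1$-related to $x_0$, then they are $W_1$-related.*

Write $p_i=z(x_i,y)$ and $q_i=z(x_i,y')$, and let $i\in\{1,2\}$. Each of $q_i$ and $p_0$ is comparable to both of the incomparable points $p_i$ and $q_0$. So each lies above both or below both. Since $q_i\parallel p_0$, they cannot lie on opposite sides. Hence either
$$p_i,\,q_0\ \le\ q_i,\,p_0,\tag{3}$$
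or all four inequalities are reversed.

We have $p_0\ne q_0$, because $p_i$ is comparable to $p_0$ and not to $q_0$. So the order of $p_0$ and $q_0$ decides which alternative holds, and it is the same for both values of $i$. Exchanging the columns if necessary, assume (3). There are three cases.

- Suppose $p_i\nwarrow q_0$ and $q_i\nwarrow p_0$ for both $i$. Then
$$u(p_1)<u(q_0)\le u(q_2),\qquad v(p_1)\le v(p_0)<v(q_2).$$
Thus $p_1\ll q_2$, and likewise $p_2\ll q_1$. So $Z_1$ holds.
- Suppose $q_0\nwarrow p_i$ and $p_0\nwarrow q_i$ for both $i$. The same argument applies with $u$ and $v$ exchanged.
- Otherwise, after relabelling, $p_1\nwarrow q_0\nwarrow p_2$ and $q_1\nwarrow p_0\nwarrow q_2$. So $T_1$ holds.

This proves the claim.

**Step 4: Conclusion.** Lemma A.1, applied for each $(y,y')$, gives $\mathbb P(W_1)\ge\mathbb P(B_1)$. Applied to the transposed array, it gives $\mathbb P(W_2)\ge\mathbb P(B_2)$. Substituting in (2) proves the inequality.

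**Step 5: Optimality.** On the uniform unit square, take $u=x+\eta y$ and $v=y+\eta x$. Both $\varepsilon_{\rm row}$ and $\varepsilon_{\rm col}$ vanish, and $\kappa\to\frac12$ as $\eta\to0$.

Now redefine $(u,v)=(x+2\eta,3)$ on $[0,\delta]^2$. Then $\varepsilon_{\rm row}=0$ and $\varepsilon_{\rm col}\le2\delta^2$. In the limit $\eta\to0$, each redefined cell was previously discordant with a set of measure at most $2\delta$. It is now discordant with every cell whose first coordinate exceeds $\delta$. Hence
$$\liminf_{\eta\to0}\kappa\ge\tfrac12-4\delta^3+2\delta^2(1-\delta).$$
Letting $\delta\to0$ shows that the coefficient of $\varepsilon_{\rm col}$ is optimal. Transposition handles $\varepsilon_{\rm row}$. ∎

### A.1 Technical lemma

**Lemma A.1.** Let $B$ and $W$ be measurable symmetric relations on a finite measure space $(\Omega,\nu)$. Suppose that any two $B$-neighbours of a point are $W$-related. Then $\nu^{\otimes2}(W)\ge\nu^{\otimes2}(B)$.

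*Proof.* Let $g(x)$ and $w(x)$ be the measures of the $B$- and $W$-neighbourhoods of $x$. If $(x,x_0)\in B$, then every $B$-neighbour of $x_0$ is $W$-related to $x$, so $w(x)\ge g(x_0)$. Both $g(x)$ and $g(x_0)$ are positive for almost every $(x,x_0)\in B$. Average over the neighbours $x_0$ of $x$, then symmetrize:
$$\int w\,d\nu\ \ge\iint_B\frac{g(x_0)}{g(x)}=\frac12\iint_B\left(\frac{g(x_0)}{g(x)}+\frac{g(x)}{g(x_0)}\right)\ge\nu^{\otimes2}(B).\qquad∎$$

## B Proofs of Theorems 4.2 and 4.3

### B.1 Proof of Theorem 4.2

Take $(u,v)=(d_1,d_2)$. By symmetry, $\varepsilon_{\rm row}=\varepsilon_{\rm col}=\varepsilon$. Theorem 4.1 and Proposition 3.1 give $\tau\ge-4\varepsilon\ge-8\,\mathrm{DC}$.

For the second bound we sharpen Step 4, using the cell that joins the two columns. Fix $y,y'$, and put $o=z(y,y')$, $p_x=z(x,y)$ and $q_x=z(x,y')$. Partition the inputs into four sets:

- $E$, where at least one of $p_x,q_x$ is neither $\ll o$ nor $\gg o$;
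- $S_+=\{x:p_x\ll o\ll q_x\}$;
- $S_-=\{x:q_x\ll o\ll p_x\}$;
- the remainder $S_0$.

Call their measures $e,s_+,s_-,s_0$. The pairs $xy$ and $yy'$ share a reference point, as do $xy'$ and $yy'$. Hence $\mathbb E\,e\le2\varepsilon$ when $(y,y')$ is random.

Both $S_+\times S_+$ and $S_-\times S_-$ lie in $Z_1$. Suppose $x\in S_+$ is $B_1$-related to some $x'\notin E$. Then $q_{x'}\parallel p_x$ excludes $o\ll q_{x'}$, and $p_{x'}\parallel q_x$ excludes $p_{x'}\ll o$. Thus $x'\in S_-$. The same holds with $S_+$ and $S_-$ exchanged.

Writing $|\cdot|$ for product measure, we obtain
$$|B_1|\le2s_+s_-+|B_1\cap S_0^2|+2e,\qquad|W_1|\ge s_+^2+s_-^2+|W_1\cap S_0^2|.$$
Lemma A.1, applied within $S_0$, now gives
$$|W_1|-|B_1|\ge(s_+-s_-)^2-2e.$$

The quantity $\Delta=F_1(y,y')-F_1(y',y)$ is the integral over $x$ of
$$\mathbf 1\{u(p_x)\le u(o)\}-\mathbf 1\{u(q_x)\le u(o)\}.$$
This integrand is $\pm1$ on $S_\pm$, zero on $S_0$, and bounded by $1$ on $E$. So $|\Delta-(s_+-s_-)|\le e$. Both numbers lie in $[-1,1]$, and therefore $(s_+-s_-)^2\ge\Delta^2-2e$.

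Averaging over $(y,y')$ gives $\mathbb P(W_1)-\mathbb P(B_1)\ge\mathrm H-8\varepsilon$. The array is symmetric, so the same bound holds for $k=2$. Now (2) yields
$$\tau\ge2\mathrm H-20\varepsilon\ge2\mathrm H-40\,\mathrm{DC}.\qquad∎$$

### B.2 Proof of Theorem 4.3

Theorem 4.2 gives $2\mathrm H\le\tau\le1$. To bound $\mathrm H$, consider the path $X',X,Y,Y'$. The probability that $d_1$ is monotone along its three edges is
$$2\,\mathbb E\big[F_1(X,Y)(1-F_1(Y,X))\big]=\tfrac13+\mathrm H,$$
because $F_1(X,Y)$ and $F_1(Y,X)$ are both uniform.

Around a four-cycle, the four consecutive comparisons cannot all point the same way. So at most two of its four three-edge paths are monotone. Thus $\frac13+\mathrm H\le\frac12$.

Conversely, fix $\mu$ in (1), so that $\mathrm H=\mu^2/6$. Since ties have probability zero, $\tau$ is continuous in $\eta\in(0,1]$. It equals $1$ at $\eta=1$ and tends to $2\mathrm H$ as $\eta\to0$. Hence every point with $0\le h\le\frac16$ and $2h<r\le1$ is attained. ∎

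## C Proof of Theorem 4.4

**Step 1: Colour the pairs.** Let $U(x,y)$ and $V(x,y)$ be the pooled ranks, that is, $U(x,y)=\mathbb P(d_1(X,Y)\le d_1(x,y))$ and likewise $V$ for $d_2$. Both are uniform. The first argument in Proposition 3.1 gives $\mathbb E|U-V|\le\kappa$.

Cut the real line into intervals of length $\beta$, with a uniform random offset. The probability that $U$ and $V$ are separated is at most $\kappa/\beta$. Fix an offset for which this bound holds. Let the colours $c_1,c_2$ be the indices of the intervals containing $U,V$. They are symmetric functions, and each colour class has measure at most $\beta$.

**Step 2: Replace ranks by midpoints.** Put
$$M_i(x,y)=\mathbb P\big(c_i(x,Y)<c_i(x,y)\big)+\tfrac12\,\mathbb P\big(c_i(x,Y)=c_i(x,y)\big).$$
Given $x$ and the colour, $F_i$ is uniform on an interval with midpoint $M_i$. The length of that interval is the conditional probability of the colour. Hence
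$$\mathbb E|F_i-M_i|=\pi_i/4,\qquad\text{where }\pi_i=\mathbb P\big(c_i(X,Y)=c_i(X,Y')\big).$$
If $c_1(x,y)=c_2(x,y)$, then $|M_1-M_2|\le\mathbb P(c_1(x,Y)\ne c_2(x,Y))$. Otherwise $|M_1-M_2|\le1$. Thus $\mathbb E|M_1-M_2|\le2\kappa/\beta$.

**Step 3: Count triangles.** Unless a triangle is monochromatic, at most one of its vertices sees two edges of equal colour. A colour class of measure $p$, with indicator kernel $K$, has triangle density
$$\operatorname{tr}K^3\le\|K\|_{\rm HS}^3=p^{3/2}\le p\sqrt\beta.$$
Summing over colours gives $3\pi_i\le1+2\sqrt\beta$. Therefore
$$\mathrm{DC}\le\tfrac16+\tfrac13\sqrt\beta+2\kappa/\beta.$$
Choose $\beta=(12\kappa)^{2/3}$, or let $\beta\to0$ if $\kappa=0$.

**Step 4: Optimality.** On the uniform interval $[0,1]$, take
$$d_1=\min(x,y)+\eta\max(x,y),\qquad d_2=\min(x,y)-\eta\max(x,y).$$
There are no ties, $F_1(x,y)=y$, and $\kappa\to0$ as $\eta\to0$. In the same limit, $F_2(x,y)\to y$ for $y<x$ and $F_2(x,y)\to1+x-y$ for $y>x$. So $\mathrm{DC}\to\int_0^1\frac12(1-x)^2\,dx=\frac16$. ∎

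## D Proof of Proposition 4.1

**1. Pearson correlation.** Write the decomposition of Hoeffding (1948),
$$d_i(x,y)=\bar d_i+a_i(x)+a_i(y)+r_i(x,y),$$
where $a_i$ is centred and $r_i$ is centred in each variable. Put $P=\langle a_1,a_2\rangle$ and $Q=\langle r_1,r_2\rangle$.

For almost every $x$, the functions $d_1(x,\cdot)$ and $d_2(x,\cdot)$ are similarly ordered, so their covariance is nonnegative. Averaging over $x$ gives $P+Q\ge0$. The pooled covariance is $2P+Q$. By Cauchy–Schwarz, the pooled standard deviations satisfy $\sigma_1\sigma_2\ge2|P|+|Q|$. Hence
$$3(2P+Q)+\sigma_1\sigma_2\ge4(P+Q)\ge0.$$

For optimality, use uniform inputs on $[0,1]$. Let $u=\mathbf 1\{x,y<\frac12\}$ and $v=\mathbf 1\{x,y\ge\frac12\}$, whose correlation is $-\frac13$. For $0<\eta<1$, put
$$d_1=u+\eta v+\eta^2(x+y),\qquad d_2=v+\eta u+\eta^2(x+y).$$
At each reference point, one of $u,v$ vanishes identically. Both models rank first by the other and then by $y$, so $\mathrm{DC}=0$. Let $\eta\to0$.

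**2. Spearman correlation.** With the pooled ranks of Appendix C, put $C(s,t)=\mathbb P(U\le s,V\le t)$. Let $A$ be the set of $x$ for which $\{y:U\le s,\ V>t\}$ has positive measure. Define $A'$ in the same way from $\{y:U>s,\ V\le t\}$.

Since $\varepsilon=0$, the sets $A$ and $A'$ are disjoint up to a null set. By symmetry, almost every pair of the first kind lies in $A\times A$, and almost every pair of the second kind lies in $A'\times A'$. Consequently,
$$\alpha+\alpha'\le1,\qquad\text{where }\alpha=\sqrt{s-C},\quad\alpha'=\sqrt{t-C}.$$
Expanding $(1-(\alpha+\alpha')^2)(1-(\alpha-\alpha')^2)\ge0$ and adding the trivial bounds gives
$$C(s,t)\ge\max\Big\{0,\ s+t-1,\ \frac{s+t}2-\frac{1+(s-t)^2}4\Big\}.$$

The maximum of the first two terms integrates to $\frac16$. On each side of the line $s+t=1$, the third term adds $\frac1{32}\int_{-1}^1(1-w^2)^2\,dw=\frac1{30}$. So Spearman's correlation $12\iint C-3$ is at least $12\cdot\frac7{30}-3=-\frac15$.

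Finally, in Section 3.2 with $\mu=0$, the pair $(u,v)$ has continuous marginals and the same law as $(-u,v)$. Its Spearman correlation is therefore $0$, and that of (1) tends to $0$ with $\eta$. ∎
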